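# Paying the Logarithm Only Once in Dimension-Free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner with constant regret against the null competitor can be forced, at any large horizon $T$, to suffer regret of order $U\sqrt{T\log(UT)}$ against a competitor of norm $U$. We ask how often this can happen along a single sequence, and show that the logarithm needs to be paid only once. The squares of the normalized regrets $R_t/(U\sqrt t)$ at *all* the dyadic time scales up to $T$ can be made to sum to $\mathcal O(\log(UT))$, the optimal bound for just one of them. We also find the exact constants. On logarithmic average, the optimal root-mean-square regret is $(1+\sqrt2)\,U\sqrt t$. The optimal frequency of rounds with regret above $cU\sqrt t$ against a fixed competitor is an explicit function $D(c)\sim4/c^2$. Neither constant depends on the dimension, and neither improves if the regret against the null competitor is allowed to be $o(\sqrt t)$. In contrast, mirror descent with time-varying regularizers and constant regret against the null competitor can be made to pay the logarithm in all large rounds.

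## 1 Introduction

An online learning algorithm predicts, observes a loss, and updates its hypothesis, usually without knowing when it will be stopped. It is judged by its regret, the excess of its cumulative loss over that of a fixed competitor. For Lipschitz losses in a Hilbert space, gradient descent tuned with the norm $U$ of the competitor and the horizon $T$ has regret $U\sqrt T$, and this is minimax optimal in dimension at least three [1].

Orabona's Dimension-Free Exponentiated Gradient (DFEG) [17] removes the need to know $U$, at the cost of a logarithmic factor. It is an instance of Online Mirror Descent (OMD) with a time-varying regularizer, and it has constant regret against the null competitor. Extending [19], the same paper proves a trade-off: if the regret against the null competitor is at most $\epsilon$, then for each large $T$ some sequence forces regret of order $U\sqrt{T\log(U\sqrt T/\epsilon)}$. Later algorithms match this bound, including its best constant [15, 20]. As noted in [17], this leaves the guarantee for any fixed competitor asymptotically worse than that of untuned gradient descent.

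However, the hard sequence in the lower bound depends on $T$, while a learner faces only one sequence. *In how many rounds of the same sequence can the logarithm be forced?*

In this paper we show that these rounds are rare. The logarithm is a budget that the adversary has to divide among all the time scales (Theorems 1 and 2). There are about $\log T$ scales, so at a typical one the regret is $\mathcal O(U\sqrt t)$. This holds for all $U$ at once, with constant regret against the null competitor. We then determine exactly the typical size of the regret and the frequency of its large values (Theorems 1, 3 and 4). We also prove that these guarantees are out of reach for DFEG and for several of its worst-case optimal successors (Theorem 5). Finally, the $\log d$ in the regret of Exponentiated Gradient [12] can be amortized in the same way (Theorem 6).

### 1.1 Related works

Algorithms for unknown $U$ have been derived from potentials [15, 16, 19, 20] and from coin betting [5, 6, 18]. Recent work adds adaptivity to the variation of the gradients and to their scale [9, 21], and a lower bound for stochastic optimization is in [3]. The sharp form of the trade-off is due to Zhang, Cutkosky and Paschalidis [20]. For any $C>0$ they obtain regret at most

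$$C\sqrt T+U\sqrt{2T}\left(\sqrt{\ln\big(1+U/(\sqrt2C)\big)}+2\right),\tag{1}$$

with an optimal leading constant. These results bound each round separately, as do those on optimal anytime regret [10]. To our knowledge, the joint behavior of the regrets at different horizons has not been studied. Known bounds allow the normalized regret to be of order $\sqrt{\ln t}$ in every round, or $\sqrt{\ln U}$ in the case of (1).

Our first algorithm is a variant of a strategy that Kumon and Takemura [13] used to prove a game-theoretic law of large numbers. The sum in our Lemma 1 already appears in their proof, with a smaller coefficient, and is then discarded. We obtain the coefficient that turns out to be optimal and use the sum to bound the regret.

Logarithmic averages of normalized sums are the subject of the almost sure central limit theorem [2]. Their large deviations [11, 14] are governed by the Donsker–Varadhan functional [8] of the Ornstein–Uhlenbeck process. That theory suggested the definition of $D(c)$, the test functions, and the change of measure used below, although we do not invoke its theorems. We also borrow the device of locking in the maximum of a wealth process [7], the combination of algorithms by addition [4], and the reduction from experts to betting [18].

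## 2 Problem setting and definitions

Let $\mathbb X\neq\{0\}$ be a separable real Hilbert space. In round $t$ a deterministic learner receives $h_t>0$, chooses $w_t\in\mathbb X$, and is given a convex $h_t$-Lipschitz loss $\ell_t:\mathbb X\to\mathbb R$. Linear prediction with an $L$-Lipschitz loss, as in [17], is the case $h_t=L\|x_t\|$. Except in Theorem 1 and Lemma 1, we take $h_t=1$.

Let $z_t\in-\partial\ell_t(w_t)$, $\theta_t=\sum_{i\le t}z_i$, and $G_t=\sum_{i\le t}\langle w_i,z_i\rangle$. The regret satisfies

$$R_t(u):=\sum_{i\le t}\big(\ell_i(w_i)-\ell_i(u)\big)\le\langle u,\theta_t\rangle-G_t,\tag{2}$$

with equality for linear losses. We write $R_t[U]=\sup_{\|u\|\le U}R_t(u)$ and $x_+=\max(x,0)$. Our algorithms keep their *wealth* $W_t=\epsilon+G_t$ positive, so they guarantee $R_t(0)\le\epsilon$.

The $k$-th *octave* is $I_k=\{2^k,\dots,2^{k+1}-1\}$. An ordinary average over the rounds is dominated by the last few octaves. The logarithmic average

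$$\operatorname{Av}_T a_t=\frac{\sum_{t\le T}a_t/t}{\sum_{t\le T}1/t}$$

gives all of them about the same weight. On an infinite sequence of losses, define

$$\operatorname{rms}(U)=\limsup_{T\to\infty}\left(\operatorname{Av}_T\frac{R_t[U]_+^2}{U^2t}\right)^{1/2},\qquad \operatorname{freq}(u,c)=\limsup_{T\to\infty}\operatorname{Av}_T\mathbf 1\{R_t(u)>c\|u\|\sqrt t\}.$$

Finally, $\gamma$ denotes both the standard Gaussian measure on $\mathbb R$ and its density, and $H^1(\gamma)$ is the Sobolev space of functions with $f,f'\in L^2(\gamma)$.

## 3 Amortized regret bounds

**Algorithm 1** Fractional betting.

> **Parameters:** $0<\beta<1$, $\epsilon>0$, $\delta>0$.
> **Initialize:** $\theta_0=0$, $W_0=\epsilon$, $H_0=\delta$.
> **for** $t=1,2,\dots$ **do**
> 1. Receive $h_t$ and set $H_t=H_{t-1}+h_t^2$.
> 2. Choose $w_t=\dfrac{W_{t-1}}{h_t}\tanh\left(\dfrac{\beta h_t\|\theta_{t-1}\|}{H_t}\right)\dfrac{\theta_{t-1}}{\|\theta_{t-1}\|}$, or $w_t=0$ if $\theta_{t-1}=0$.
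> 3. Update $\theta_t=\theta_{t-1}+z_t$ and $W_t=W_{t-1}+\langle w_t,z_t\rangle$.

Like DFEG, Algorithm 1 needs only inner products, so it can be used with kernels. It stakes roughly $\beta$ times the fraction of wealth prescribed by the Krichevsky–Trofimov (KT) bettor [18]. For a real sequence $r=(r_t)$, let

$$E_T(r)=\frac{r_T^2}{H_T}+(1-\beta)\sum_{t=1}^{T-1}\left(\frac1{H_t}-\frac1{H_{t+1}}\right)r_t^2 .$$

**Theorem 1.** *Algorithm 1 guarantees $R_t(0)\le\epsilon$. For every $U>0$ and every $T$, the sequence $\rho_t=(R_t[U]-\epsilon)_+$ satisfies*

$$E_T(\rho)\le\frac{U^2}{\beta}\big(A+\ln(2A)\big),\qquad A=\ln\left(e+\frac{U^2H_T}{\beta\epsilon^2}\right)+\beta\ln\frac{H_T}\delta .$$

*In particular, if $h_t=\delta=1$ and $\beta=\sqrt2-1$, then on every sequence*

$$\operatorname{rms}(U)\le1+\sqrt2\qquad\text{for all }U>0 .$$

The first term of $E_T$ gives the usual bound, of order $U\sqrt{T\log(UT)}$. The sum is about $\sum_t\rho_t^2/t^2$, and the theorem bounds it by a single logarithm. Using the optimal bound in each round would give $\log^2T$.

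An average could hide short peaks of regret. A second algorithm controls the worst round of each octave.

**Theorem 2.** *For every $\epsilon>0$ there is an algorithm with $R_t(0)\le\epsilon$ such that, for all $U>0$ and all $T$, with $\rho_t$ as above,*

$$\sum_{k:\,2^k\le T}\ \max_{t\in I_k,\ t\le T}\frac{\rho_t^2}{U^2t}\le600\ln\left(2T+\frac{UT}\epsilon\right).$$

So, for fixed $U$ and $\epsilon$, only $\mathcal O(c^{-2}\log T)$ octaves contain even one round with $\rho_t>cU\sqrt t$. In particular, a factor of order $\sqrt{\log T}$ is paid in a bounded number of octaves.

The frequency of large regret can be determined exactly. For $c>0$ let

$$D(c)=\sup\left\{\int_c^\infty f^2\,d\gamma\ :\ f\in H^1(\gamma),\ \int f^2d\gamma=1,\ \int (f')^2d\gamma\le1\right\}.\tag{3}$$

We will show that $0<D(c)<1$ for every $c>0$, and that $c^2D(c)\to4$ as $c\to\infty$.

**Theorem 3.** *For every $\epsilon>0$ there is an algorithm with $R_t(0)\le\epsilon$ such that, on every sequence,*

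$$\operatorname{freq}(u,c)\le D(c)\qquad\text{for all }u\ne0\text{ and all }c>0 .$$

The proofs of Theorems 1–3 use only (2) and lower bounds on the wealth. Hence the sum of the three algorithms has all three guarantees, with $\epsilon/3$ in place of $\epsilon$ inside the logarithms.

Both constants are optimal, even for algorithms that risk much more against the null competitor.

**Theorem 4.** *Suppose that an algorithm guarantees $R_t(0)\le\epsilon_t$ for all $t$ and all sequences, where $\epsilon_t=o(\sqrt t)$. Then for every unit vector $q$ and all $U,c>0$,*

$$\sup\operatorname{rms}(U)\ge1+\sqrt2,\qquad\sup\operatorname{freq}(Uq,c)\ge D(c),$$

*where the suprema are over sequences of linear losses with $z_t=\pm q$. If only $\epsilon_t=\mathcal O(\sqrt t)$, the same bounds hold for the $\liminf$ of these suprema as $U\to\infty$.*

Thus the trade-off of [17] disappears on average: a constant allowance against the null competitor is as good as any allowance $o(\sqrt t)$.

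It remains to see whether the standard algorithms already behave in this way. Call an algorithm *sum-based* if, for some unit vector $q$, its choice $w_t$ on linear losses with $z_t=\pm q$ depends only on $t$ and $\theta_{t-1}$. This includes OMD in the form of [17], $w_t=\nabla f_t^*(\theta_{t-1})$, with any regularizers that depend only on time and on the norms of the inputs and gradients. It covers DFEG, the algorithms of [15], FreeGrad [16], and the KT bettor.

**Theorem 5.** *Suppose that a sum-based algorithm guarantees $R_t(0)\le\epsilon t^\alpha$, with $0\le\alpha<1/2$. For every $0<k<\sqrt{1-2\alpha}$ there is one sequence of linear losses on which, for all $U>0$,*

$$\liminf_{t\to\infty}\frac{R_t(Uq)}{U\sqrt{t\ln t}}\ge k .$$

For these algorithms $\operatorname{rms}=\infty$ and $\operatorname{freq}=1$ in the worst case. The constant $\sqrt{1-2\alpha}$ is the full price at a single horizon, as can be seen by taking $C=\epsilon T^{\alpha-1/2}$ in (1). Theorems 4 and 5 are proved in the appendix.

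## 4 Analysis

The idea is the following. By (2), the regret is negative once the wealth is much larger than $U\|\theta_t\|$. The adversary must therefore keep the logarithm of the wealth below roughly $\frac12\ln T$. An octave in which $\|\theta_t\|\approx c\sqrt t$, with $c$ large, lets the learner add an amount of order $c^2$ to that logarithm. If the winnings are reinvested, these amounts add up over the octaves. A sum-based algorithm cannot do this, because it does not remember what it has won.

### 4.1 Wealth along a path

**Lemma 1.** *Let $r_0=0$, $r_t\ge0$ and $y_t\in[-1,1]$ satisfy $r_t^2\le r_{t-1}^2+2h_tr_{t-1}y_t+h_t^2$. Let $B_T=\prod_{t\le T}\big(1+y_t\tanh(\beta h_tr_{t-1}/H_t)\big)$. Then*

$$\beta E_T(r)\le2\ln B_T+\beta\ln(H_T/\delta).$$

*Proof.* For $|y|\le1$, convexity gives $e^{vy}\le\cosh v+y\sinh v$. Since $\cosh v\le e^{v^2/2}$, we get $2\ln(1+y\tanh v)\ge2vy-v^2$. Also $h_t^2/H_t^2\le1/H_{t-1}-1/H_t$. Therefore

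$$\begin{aligned}\frac2\beta\ln\frac{B_t}{B_{t-1}}&\ge\frac{r_t^2-r_{t-1}^2-h_t^2}{H_t}-\beta\frac{h_t^2r_{t-1}^2}{H_t^2}\\&\ge\frac{r_t^2}{H_t}-\frac{r_{t-1}^2}{H_{t-1}}+(1-\beta)\left(\frac1{H_{t-1}}-\frac1{H_t}\right)r_{t-1}^2-\frac{h_t^2}{H_t}.\end{aligned}$$

Sum over $t$ and use $h_t^2/H_t\le\ln(H_t/H_{t-1})$. ∎

For a unit vector $q$, let $X_t=X_t^q=\langle q,\theta_{t-1}\rangle/\sqrt t$. This quantity is known before round $t$.

**Lemma 2.** *Let $y_t=\langle q,z_t\rangle$ and $\psi'\in C_c^\infty(\mathbb R)$. With a constant depending only on $\psi$,*

$$\psi(X_{t+1})-\psi(X_t)=\frac{\psi'(X_t)y_t}{\sqrt t}+\frac{\psi''(X_t)y_t^2-X_t\psi'(X_t)}{2t}+\mathcal O(t^{-3/2}).$$

*Proof.* We have $X_{t+1}=(\sqrt tX_t+y_t)/\sqrt{t+1}$ and $|X_t|\le\sqrt t$. So $|X_{t+1}-X_t|\le2$, and $X_{t+1}-X_t=y_t/\sqrt t-X_t/(2t)+\mathcal O(t^{-3/2})$. If $X_t$ is outside a fixed compact interval, all the terms involving $\psi$ cancel or vanish. Otherwise apply Taylor's theorem. ∎

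For a function $m$, define

$$k_m(x)=x\,m(x)-\big(m'(x)+m(x)^2\big)_+ ,$$

where $m'$ is the right derivative. The next lemma, proved in the appendix, supplies the best betting rule for the level $c$.

**Lemma 3.** *We have $0<D(c)<1$ for all $c>0$, and $c^2D(c)\to4$ as $c\to\infty$. For each $c>0$ there are $\lambda,a>0$ with $D(c)=(1+a)/\lambda$, and a continuous piecewise $C^1$ function $m$, such that*

$$k_m(x)=\lambda\mathbf 1\{x\ge c\}-a,\qquad m(x)^2+|m'(x)|=\mathcal O(1+x^2).$$

### 4.2 Proofs of the upper bounds

*Proof of Theorem 1.* Apply Lemma 1 with $r_t=\|\theta_t\|$ and $y_t=\langle\theta_{t-1},z_t\rangle/(h_tr_{t-1})$, taking $y_t=0$ if $r_{t-1}=0$. Then $W_t=\epsilon B_t>0$, and (2) gives $\rho_t\le(Ur_t-W_t)_+$.

Let $\tau\le T$ be the last round with $\rho_\tau>0$. If there is none, the claim is trivial. The coefficient of $\rho_\tau^2$ in $E_T$ is at most $1/H_\tau$, so

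$$E_T(\rho)\le E_\tau(\rho)\le U^2E_\tau(r).$$

Put $x=\beta E_\tau(r)$. Since $\rho_\tau>0$, we have $W_\tau^2<U^2r_\tau^2\le U^2H_Tx/\beta$. Lemma 1 now gives $x\le A+\ln x$. As $\ln x\le x/2$, it follows that $x\le2A$, and hence $x\le A+\ln(2A)$.

If $h_t=\delta=1$, then $1/H_t-1/H_{t+1}\sim t^{-2}$ and $A=(1+\beta)\ln T+\mathcal O(1)$. Using $R_t[U]_+\le\rho_t+\epsilon$ and Minkowski's inequality,

$$\operatorname{rms}(U)^2\le\frac{1+\beta}{\beta(1-\beta)} .$$

At $\beta=\sqrt2-1$ this equals $(1+\sqrt2)^2$. ∎

*Proof of Theorem 2.* In octave $k$, feed the vectors $z_t$ to a fresh copy of Algorithm 1 with $\beta=1/2$, $\delta=2^k$ and initial wealth $1$. If $B_t$ is the wealth of the copy, Lemma 1 gives, for $t\in I_k$,

$$2^{-k}\|\theta_t-\theta_{2^k-1}\|^2\le8\ln B_t+2\ln2 .$$

At the start of the octave, the learner splits its wealth into shares of relative size $2^{-j-1}$, $j\ge0$. Share $j$ bets in proportion to the copy until the wealth of the copy is at least $4^j$. It then stops for the rest of the octave.

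Let $M_t\ge1$ be the largest wealth of the copy so far, and let $j$ be the largest integer with $4^j\le M_t$. Counting only share $j$,

$$W_t/W_{2^k-1}\ge2^{-j-1}4^j\ge\sqrt{M_t}/4 .$$

Let $\tau\le T$ again be the last round with $\rho_\tau>0$, so that $W_\tau<U\|\theta_\tau\|\le UT$. For $2^k\le\tau$, let $n_k$ be the last round of $I_k\cap[1,\tau]$, and set

$$Y_k=2^{-k/2}\max_{2^k\le t\le n_k}\|\theta_t-\theta_{2^k-1}\| .$$

The two inequalities above give $Y_k^2\le16\ln(W_{n_k}/W_{2^k-1})+34\ln2$. Summing,

$$\sum_kY_k^2\le16\ln(UT/\epsilon)+34\ln(2T).$$

For $t\in I_k$ with $t\le\tau$,

$$\frac{\rho_t}{U\sqrt t}\le2^{-k/2}\|\theta_t\|\le\sum_{i\le k}2^{-(k-i)/2}Y_i .$$

By Young's convolution inequality, the sum in the theorem is at most $(2+\sqrt2)^2\sum_kY_k^2$. Finally, $50(2+\sqrt2)^2<600$. ∎

*Proof of Theorem 3.* **The algorithm.** Fix a countable dense subset $\mathcal Q$ of the unit sphere. Fix a countable set $\mathcal M\subset C_c^\infty(\mathbb R)$ such that each function in $C_c^1(\mathbb R)$ is a $C^1$ limit of members of $\mathcal M$ supported in a common compact set.

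Give wealth $\epsilon/2$ to Algorithm 1 with $\beta=1/2$ and $\delta=1$. Give wealth $\epsilon2^{-j-1}$ to the $j$-th pair $(q,m)\in\mathcal Q\times\mathcal M$, $j\ge1$. From round $j$ on, this pair plays $\tanh(m(X_t^q)/\sqrt t)\,q$ times its own wealth. The learner plays the sum of all these vectors, so $W_t$ is at least the wealth of each component.

For bounded $v$ and $|y|\le1$, we have $\ln(1+y\tanh v)=vy-v^2y^2/2+\mathcal O(|v|^3)$. By Lemma 2 with $\psi'=m$, the logarithm of the wealth of the pair $(q,m)$ changes in round $t\ge j$ by

$$\psi(X_{t+1})-\psi(X_t)+\frac{X_tm(X_t)-\big(m'(X_t)+m(X_t)^2\big)y_t^2}{2t}+\mathcal O(t^{-3/2}).$$

Since $\psi$ is bounded and $y_t^2\le1$,

$$2\ln W_T\ge\sum_{t\le T}\frac{k_m(X_t^q)}t-C_{q,m},\tag{4}$$

where $C_{q,m}$ does not depend on $T$.

**The limiting distribution.** Fix a sequence, $u\ne0$ and $c>0$. Let $\bar u=u/\|u\|$ and $\mathcal B=\{t:R_t(u)>c\|u\|\sqrt t\}$. We may assume that $\mathcal B$ is infinite. The average $\operatorname{Av}_T\mathbf 1\{t\in\mathcal B\}$ decreases between elements of $\mathcal B$, so its $\limsup$ is attained along some $T_n\in\mathcal B$.

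For $T\in\mathcal B$, (2) gives $W_T\le\epsilon+\|u\|\|\theta_T\|=\mathcal O(T)$. Lemma 1, applied to the first component, yields $E_T(r)=\mathcal O(\ln T)$ for $r_t=\|\theta_t\|$. In particular $\|\theta_T\|^2=\mathcal O(T\ln T)$, which improves the bound on $W_T$. Thus, along $\mathcal B$,

$$2\ln W_T\le(1+o(1))\ln T,\qquad\operatorname{Av}_T\frac{\|\theta_{t-1}\|^2}t=\mathcal O(1).\tag{5}$$

Let $\nu_T$ be the logarithmic average of the point masses at $X_t^{\bar u}$. By (5), after passing to a subsequence, $\nu_{T_n}$ converges weakly to a probability measure $\nu$ with finite second moment.

For $m\in\mathcal M$, the function $k_m$ is bounded and Lipschitz. Also $|X_t^q-X_t^{\bar u}|\le\|q-\bar u\|\,\|\theta_{t-1}\|/\sqrt t$. So (4) and (5) give $\int k_m\,d\nu\le1+\mathcal O(\|q-\bar u\|)$ for all $q\in\mathcal Q$. Letting $q\to\bar u$ and using the density of $\mathcal M$,

$$\int k_m\,d\nu\le1\qquad\text{for all }m\in C_c^1(\mathbb R).\tag{6}$$

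**The test function.** Take $m$ from Lemma 3, and $\chi\in C_c^\infty$ equal to $1$ near the origin. Apply (6) to

$$m_\eta(x)=\chi(\eta x)\,\frac1\eta\int_x^{x+\eta}m .$$

As $\eta\downarrow0$, $k_{m_\eta}\to k_m$ at every point, and $|k_{m_\eta}(x)|=\mathcal O(1+x^2)$ uniformly in $\eta\le1$. Dominated convergence gives $\lambda\,\nu([c,\infty))-a\le1$, that is, $\nu([c,\infty))\le D(c)$.

For $t\in\mathcal B$, (2) implies $X_t^{\bar u}>c-(1+\epsilon/\|u\|)/\sqrt t$. By the portmanteau theorem, $\operatorname{freq}(u,c)\le\nu([c-\eta,\infty))$ for every $\eta>0$. Letting $\eta\downarrow0$ completes the proof. ∎

## 5 An application: the dimension in exponentiated gradient

On the simplex, Exponentiated Gradient has regret of order $\sqrt{T\ln d}$. This logarithm can be amortized too.

Let the losses be $g_t\in[0,1]^d$, let $p_t$ be the learner's distribution, and let $\pi$ be a prior with full support. Set

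$$y_{t,i}=\langle p_t,g_t\rangle-g_{t,i},\qquad r_{t,i}=\Big(\sum_{n\le t}y_{n,i}\Big)_+,\qquad b_{t,i}=\tanh\frac{r_{t-1,i}}{2(t+1)},$$

and $B_{t,i}=\prod_{n\le t}(1+b_{n,i}y_{n,i})$. Following the reduction of [18], play $p_{t,i}\propto\pi_iB_{t-1,i}b_{t,i}$, or $p_t=\pi$ if all these weights vanish.

**Theorem 6.** *For every distribution $u$ and every $T$,*

$$\frac{R_T(u)_+^2}{T+1}+\frac12\sum_{t<T}\frac{R_t(u)_+^2}{(t+1)(t+2)}\le4\,\mathrm{KL}(u\|\pi)+\ln(T+1).$$

*Proof.* Since $(x+y)_+\le|x_++y|$, Lemma 1 applies to each coordinate with $\beta=1/2$ and $h_t=\delta=1$. It gives $E_T(r_{\cdot,i})\le4\ln B_{T,i}+\ln(T+1)$. The choice of $p_t$ keeps $\sum_i\pi_iB_{t,i}=1$. By Jensen's inequality, $\sum_iu_i\ln B_{T,i}\le\mathrm{KL}(u\|\pi)$ and $R_t(u)_+^2\le\sum_iu_ir_{t,i}^2$. Averaging the coordinate bounds with weights $u_i$ proves the claim. ∎

With the uniform prior, $\operatorname{Av}_T\big(R_t(u)_+^2/t\big)=\mathcal O(1+\ln d/\ln T)$. This is free of the dimension as soon as $T$ is at least a fixed power of $d$. Here the competitor has to be the same in all the terms of the sum.

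## 6 Discussion

We have shown that the logarithmic price of not knowing the norm of the competitor is shared among all the time scales. What remains on average is the constant $1+\sqrt2$, and the frequency of large regret is exactly $D(c)$. To obtain these guarantees, the learner must remember more than the sum of the gradients. For Theorem 1, one additional number is enough.

The exact constants are asymptotic, and logarithmic averages converge slowly. The algorithm of Theorem 3 is a countable mixture and is not meant to be practical. The inequalities of Theorems 1, 2 and 6, on the other hand, hold at every finite horizon.

Two questions remain open. Theorem 3 concerns a fixed competitor, and we do not know the exact frequency for $R_t[U]$, where the best competitor may change with $t$. Also, the betting algorithms of [5, 6] are not sum-based, and we have not determined their amortized regret.

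## 7 Appendix

### 7.1 Proof of Lemma 3

**The maximizer.** In the orthonormal Hermite basis, $\int(f')^2d\gamma=\sum_nn\hat f_n^2$. Hence $H^1(\gamma)$ embeds compactly in $L^2(\gamma)$, and (3) has a maximizer $f$. Replacing it by $|f|$, we assume $f\ge0$.

The constant function shows that $D(c)>0$. If $D(c)=1$, then $f$ vanishes on $(-\infty,c]$. The nonzero function $F(x)=f(x)-f(-x)$ then has mean zero and satisfies $\int(F')^2d\gamma\le\int F^2d\gamma$. By the Hermite expansion it is a multiple of $x$. This is impossible because it vanishes on $[-c,c]$. So $D(c)<1$.

The Fritz John multiplier rule gives $\kappa,\lambda\ge0$ and $a\in\mathbb R$, not all zero, such that $\kappa\big(\int(f')^2d\gamma-1\big)=0$ and

$$\kappa\int f'g'\,d\gamma=\int\big(\lambda\mathbf 1\{x>c\}-a\big)fg\,d\gamma\qquad\text{for all }g\in H^1(\gamma).$$

As $0<D(c)<1$, the function $f$ has mass on both sides of $c$, so $\kappa=0$ would force $a=\lambda=0$. We may thus take $\kappa=1$.

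The choice $g=f$ gives $\lambda D(c)=1+a$. The choice $g=1$ gives $a\int f\,d\gamma=\lambda\int_c^\infty f\,d\gamma$. These identities imply, in turn, $a\ge0$, $\lambda>0$, $a>0$, and

$$\lambda-a>\lambda D(c)-a=1 .$$

**Convexity.** The weak equation says that $(f'\gamma)'=(a-\lambda\mathbf 1\{x>c\})f\gamma$. So $f$ is $C^1$, smooth away from $c$, and there satisfies

$$xf'-f''=\big(\lambda\mathbf 1\{x>c\}-a\big)f .\tag{7}$$

At a zero of $f$ we would also have $f'=0$, and uniqueness for (7) would give $f\equiv0$. Hence $f>0$.

An integrable function that is strictly increasing on $(-\infty,c)$ and strictly decreasing on $(c,\infty)$ is positive on both half-lines. This applies to $f'\gamma$, so $f'>0$. It also applies to $f''\gamma$. Indeed, this function is integrable by (7), and differentiating (7) gives

$$(f''\gamma)'=\big(1+a-\lambda\mathbf 1\{x>c\}\big)f'\gamma ,$$

which is positive to the left of $c$ and negative to the right. So $f''>0$ away from $c$.

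Let $m=f'/f>0$. Then $m'+m^2=f''/f\ge0$, and (7) gives the stated formula for $k_m$. For $x<0$ that formula implies $m(x)\le a/|x|$. For $x>c$ we have $m'=m(x-m)-(\lambda-a)$, which is negative whenever $m\ge x$, so $m(x)\le\max(x,m(c))$. Thus $m=\mathcal O(1+|x|)$, and the formula for $k_m$ gives $m'=\mathcal O(1+x^2)$.

**Asymptotics.** Let $f$ be feasible in (3), and now let $m$ be any smooth function with $m$ and $m'$ bounded. Gaussian integration by parts gives

$$\int(xm-m'-m^2)f^2d\gamma=\int(2mff'-m^2f^2)\,d\gamma\le\int(f')^2d\gamma\le1 .$$

Take $m=\eta\sigma$, where $\eta=c/2$ and $\sigma(x)=1/(1+e^{-\eta(x-c+1)})$. Then $xm-m'-m^2=\eta(x-\eta)\sigma(x)$. This is at least $\frac{c^2}4(1+e^{-c/2})^{-1}$ for $x\ge c$, and at least $-e^{-\eta(\eta-1)}$ everywhere. Hence $D(c)\le(4+o(1))/c^2$.

Conversely, for $c\ge2$ take $f^2=1-\omega+\omega e^{bx-b^2/2}$, with $b=c+\sqrt c$ and $\omega=4/b^2$. Then $(f')^2\le\frac14b^2\omega e^{bx-b^2/2}$, so $f$ is feasible. It gives $D(c)\ge\omega\,\gamma([-\sqrt c,\infty))=(4-o(1))/c^2$. ∎

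### 7.2 Proof of Theorem 4

Call $f$ *regular* if $f=e^\phi$ with $\phi'\in C_c^\infty$, $\int f^2d\gamma=1$, and $\int(f')^2d\gamma<1$. Every nonnegative $f$ feasible in (3) is an $L^2(\gamma)$ limit of regular functions. Indeed, adding a small positive constant and normalizing makes the constraint strict. We can then approximate $f$ in $H^1(\gamma)$ by nonnegative $C_c^\infty$ functions, keeping the added constant.

Fix a regular $f$, and let $\mu$ be the probability measure with density $p=f^2\gamma$. Then $\int(\phi')^2d\mu<1$. Let $z_t=y_tq$, where the random signs $y_t$ have conditional mean

$$\mathbb E_t\,y_t=\tanh\big(\phi'(X_t)/\sqrt t\big),$$

and $\mathbb E_t$ conditions on the rounds before $t$. Put

$$\mathcal L\psi=\psi''+(2\phi'-x)\psi'=(p\psi')'/p .$$

**Step 1: the averaged law of $X_t$ tends to $\mu$.** The conditional means are $\mathcal O(t^{-1/2})$, so $\mathbb EX_t^2$ is bounded. The measures $\nu_T=\operatorname{Av}_T\mathrm{Law}(X_t)$ are therefore tight. For $\psi'\in C_c^\infty$, Lemma 2 gives

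$$\mathbb E\big[\psi(X_{t+1})-\psi(X_t)\big]=\frac{\mathbb E\,\mathcal L\psi(X_t)}{2t}+\mathcal O(t^{-3/2}).$$

Summing over $t$ shows that every limit point $\nu$ satisfies $\int(p\psi')'\,p^{-1}d\nu=0$. Since $p\psi'$ ranges over all of $C_c^\infty$, the measure $p^{-1}\nu$ has zero distributional derivative. Hence $\nu=\mu$.

**Step 2: no betting strategy grows as fast as $\sqrt t$.** Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$ such that

$$\kappa:=\frac{\int(\phi')^2d\mu}{\int\chi\,d\mu}<1 .$$

Define $\psi$ by $\psi'(x)=p(x)^{-1}\int_{-\infty}^x\big(\kappa\chi-(\phi')^2\big)d\mu$. Then $\psi'\in C_c^\infty$ and $(\phi')^2+\mathcal L\psi=\kappa\chi\le\kappa$.

Let $\xi_t\in[-1,1]$ be predictable and let $0<s<1$. Write $v=\phi'(X_t)/\sqrt t$ and $\tilde v=v+s\psi'(X_t)/\sqrt t$. By Hölder's inequality,

$$\mathbb E_t\Big[(1+\xi_ty_t)^se^{s\psi'(X_t)y_t/\sqrt t}\Big]=\frac{\frac12\sum_{y=\pm1}(1+\xi_ty)^se^{\tilde vy}}{\cosh v}\le\frac{\cosh^{1-s}\big(\tilde v/(1-s)\big)}{\cosh v}.$$

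The logarithm of the right side is at most $\frac{\tilde v^2}{2(1-s)}-\frac{v^2}2+\mathcal O(t^{-2})$. Combining this with Lemma 2 and expanding the square,

$$\ln\mathbb E_t\Big[(1+\xi_ty_t)^se^{s(\psi(X_{t+1})-\psi(X_t))}\Big]\le\frac s{2t}\Big((\phi')^2+\mathcal L\psi+\frac s{1-s}(\phi'+\psi')^2\Big)(X_t)+\mathcal O(t^{-3/2}).$$

Fix $\kappa'\in(\kappa,1)$, and fix $s$ so small that the bracket on the right is at most $\kappa'$ everywhere. Since $\psi$ is bounded, iterating gives

$$\mathbb E\prod_{i=n}^t(1+\xi_iy_i)^s\le C\,(t/n)^{s\kappa'/2}\qquad(1\le n\le t),\tag{8}$$

with $C$ independent of $n$, $t$ and $(\xi_i)$.

**Step 3: the learner's gain is negligible.** We may assume $\epsilon_t\ge0$. Let $d_j=\max_{t<2^{j+1}}\epsilon_t$ and

$$K_t=G_t+\sum_{j:\,2^j\le t}d_j .$$

This is the capital of a bettor who receives a deposit $d_j$ just before round $2^j$. By assumption, $K_t\ge0$ for both values of $y_t$. So the stake $\langle w_t,q\rangle$ is a predictable fraction $\xi_t\in[-1,1]$ of the available capital, and

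$$K_t=\sum_{j:\,2^j\le t}d_j\prod_{i=2^j}^t(1+\xi_iy_i).$$

By (8) and the subadditivity of $x\mapsto x^s$,

$$\mathbb E\left(\frac{K_t}{\sqrt t}\right)^s\le C\sum_{j:\,2^j\le t}\big(d_j2^{-j/2}\big)^s\left(\frac{2^j}t\right)^{s(1-\kappa')/2}.\tag{9}$$

The right side tends to zero if $\epsilon_t=o(\sqrt t)$, and it is bounded if $\epsilon_t=\mathcal O(\sqrt t)$.

**Step 4: conclusion.** With $\Delta_t=(1+K_t/U)/\sqrt t$, equality in (2) gives

$$\frac{R_t(Uq)}{U\sqrt t}\ge X_t-\Delta_t,\qquad\frac{R_t[U]}{U\sqrt t}\ge|X_t|-\Delta_t .$$

Let $g$ be bounded, nondecreasing and Lipschitz, so that $g(x-\Delta)\ge g(x)-C_g\Delta^s$ for $\Delta\ge0$. If $\epsilon_t=o(\sqrt t)$, then Step 1, (9) and the reverse Fatou lemma give

$$\mathbb E\limsup_T\operatorname{Av}_T\,g\left(\frac{R_t(Uq)}{U\sqrt t}\right)\ge\int g(x)\,d\mu,\qquad\mathbb E\limsup_T\operatorname{Av}_T\,g\left(\frac{R_t[U]}{U\sqrt t}\right)\ge\int g(|x|)\,d\mu .$$

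The suprema over sequences are at least these expectations. If $\epsilon_t=\mathcal O(\sqrt t)$, the same bounds hold with an error $\mathcal O(U^{-s})$, which vanishes as $U\to\infty$. By approximation, the resulting bounds on the suprema extend to $\mu=f^2\gamma$ for every nonnegative $f$ feasible in (3).

Letting $g$ increase to $\mathbf 1\{x>c\}$ gives the lower bound $D(c)$. For the other bound take $\mu=N(0,\sigma^2)$, for which $\int(f')^2d\gamma=\frac14(\sigma-1/\sigma)^2$. This equals $1$ at $\sigma=1+\sqrt2$. Use $g(x)=\min(x_+^2,N)$ and let $N\to\infty$. ∎

### 7.3 Proof of Theorem 5

Let $z_t=y_tq$ and $S_t=y_1+\dots+y_t$. Under $P$ the signs are independent and fair. Under $Q$ they are independent with means $m_t=\frac k2\sqrt{(\ln t)/t}\le\frac12$. Since $\sum_{i\le t}m_i\sim k\sqrt{t\ln t}$, the law of the iterated logarithm gives

$$S_t\sim k\sqrt{t\ln t}\qquad Q\text{-almost surely}.\tag{10}$$

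As $R_t(Uq)=US_t-G_t$, it suffices to show that $(G_t)_+=o(\sqrt t)$ almost surely under $Q$.

Choose $\eta>0$ such that $\kappa:=\alpha+k^2/2+3\eta<1/2$. Let $t_j=\lceil e^{\eta j}\rceil$ and

$$\Gamma_j=\max_{t_j\le t\le t_{j+1}}(G_t-G_{t_j}).$$

Under $P$, the process $G_t+\epsilon t_{j+1}^\alpha$ is a nonnegative martingale up to time $t_{j+1}$, and it dominates $G_t-G_{t_j}$. The maximal inequality gives

$$P(\Gamma_j>t_j^\kappa)=\mathcal O(t_j^{\alpha-\kappa}).\tag{11}$$

Because the algorithm is sum-based, $\Gamma_j$ is a function of $(S_{t_j},y_{t_j+1},\dots,y_{t_{j+1}})$. The likelihood ratio of this vector is

$$\Lambda_j=\left.\frac{Q(S_{t_j}=x)}{P(S_{t_j}=x)}\right|_{x=S_{t_j}}\cdot\prod_{t_j<i\le t_{j+1}}(1+m_iy_i).$$

For the first factor, Fourier inversion gives

$$Q(S_t=x)\le\frac1{2\pi}\int_{-\pi}^\pi\Big(1-\tfrac34\sin^2\omega\Big)^{t/2}d\omega=\mathcal O(t^{-1/2}).$$

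The de Moivre–Laplace theorem gives $P(S_t=x)\sim\sqrt{2/(\pi t)}\,e^{-x^2/(2t)}$ for $x=o(t^{2/3})$ of the same parity as $t$. By (10), the first factor is $Q$-almost surely at most $t_j^{k^2/2+o(1)}$.

The second factor has $Q$-expectation $\prod(1+m_i^2)\le t_j^{\eta/2}$ for large $j$. By Markov's inequality and the Borel–Cantelli lemma, it is eventually at most $t_j^\eta$. Hence, $Q$-almost surely, $\Lambda_j\le t_j^{k^2/2+2\eta}$ for all large $j$.

Changing measure in (11),

$$Q\big(\Gamma_j>t_j^\kappa,\ \Lambda_j\le t_j^{k^2/2+2\eta}\big)=\mathcal O\big(t_j^{k^2/2+2\eta+\alpha-\kappa}\big)=\mathcal O(t_j^{-\eta}),$$

which is summable in $j$. Thus, $Q$-almost surely, $\Gamma_j\le t_j^\kappa$ for all large $j$. Summing these geometrically growing bounds gives $(G_t)_+=\mathcal O(t^\kappa)=o(\sqrt t)$. ∎
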